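# Distillation of hidden computations from wide networks: width-free guarantees under the linear representation hypothesis

Claude

*Autonomous unpublished manuscript*

## Abstract

A trained network is often far larger than the computation it carries out. Recovering a small model from input-output examples is cryptographically hard, so an efficient distillation method has to use the internal structure of the teacher. The linear representation hypothesis states that the intermediate values of the computation are linear functions of a hidden representation. It is known to permit efficient distillation of decision trees, and Boix-Adserà (2024) asked whether it does so for more expressive models. We show that it does. One algorithm distills every linearly represented computation for which the statement "equal inputs give equal outputs" has a small sum-of-squares proof. The student is a Boolean circuit whose size is independent of the width and depth of the teacher. No assumption is made on the input distribution or on the spectrum of the representation. The algorithm runs in polynomial time for constant-depth ReLU and threshold networks with polynomially bounded weights, for formulas and branching programs of any depth, and for an error-correcting encoding of any Boolean circuit.

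## 1 Introduction

Distillation replaces a large trained model, the teacher, by a small student with nearly the same predictions (Buciluǎ et al., 2006; Hinton et al., 2015). It is widely used, but little is known about when it can be done efficiently. If only the outputs of the teacher are used, distillation is ordinary supervised learning. Under cryptographic assumptions this is intractable for formulas, finite automata and constant-depth threshold circuits (Kearns & Valiant, 1994), and for shallow ReLU networks (Daniely & Vardi, 2021).

In practice, students are also trained on the hidden activations of the teacher (Romero et al., 2015). Boix-Adserà (2024) gave a theoretical basis for using them through the *linear representation hypothesis* (LRH): the teacher agrees with a small model, and each intermediate value of that model is a bounded linear function of the teacher's representation. He proved that decision trees can be distilled efficiently under the LRH, and posed the extension to more expressive classes as an open direction. Le & Weber (2026) treated graph algorithms whose update rule is a decision tree. To our knowledge, no guarantee was available even when the small model is a ReLU network with one hidden layer.

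There are two difficulties. First, the directions that encode the intermediate values are unknown. For a tree one can list candidate conjunctions and probe for each of them, but the candidate neurons of a network cannot be listed. Second, the LRH says nothing about the rest of the representation. Most of it may be impossible to compute with a small circuit, so the student cannot be required to reproduce it.

In this paper, we give an algorithm that never searches for the hidden directions. It compresses the representation and trains a small circuit to predict the low-degree moments of the compressed vector. The prediction may have a large error. We require only that it is positive semidefinite and that its residual is uncorrelated with the input and with the prediction itself. These properties force the output coordinate to be correct. Our contributions are the following.

- We prove a general guarantee that turns a sum-of-squares proof of uniqueness of the output into efficient distillation. The algorithm does not need to know the proof, the computation or the hidden directions.
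- We construct such proofs for ReLU networks, threshold networks and branching programs. We also show that every Boolean circuit has an encoding of polynomial size to which the guarantee applies.
- We show that a polynomial dependence of the student's size on the norm bound in the LRH is unavoidable under a standard cryptographic assumption.

**Table 1.** Distillation under the LRH at constant accuracy. Here $d$ is the input dimension, $\tau$ is the norm bound in the LRH, $A$ bounds the $\ell_1$-norm of each neuron's coefficients, and $\pi$ is the path norm. Running times have a further polynomial factor in the teacher's width. The sizes of our students obey the stated bounds without that factor.

| Result | Hidden computation | Distribution | Time | Student |
|---|---|---|---|---|
| Boix-Adserà (2024) | tree of size $s$ | uniform | $\mathrm{poly}(d,s,\tau)$ | tree |
| Boix-Adserà (2024) | tree of depth $L$ | any | $\mathrm{poly}(d,2^L,\tau)$ | tree |
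| Example 1 | branching program of size $s$ | any | $\mathrm{poly}(d,s,\tau)$ | circuit |
| Theorem 2 | threshold network | any | $\mathrm{poly}(d,A,\pi,\tau)$ | circuit |
| Theorem 3 | ReLU network of depth $L$ | any | $(2dA\tau)^{O(L^3)}$ | circuit |
| Theorem 4 | encoded circuit with $n$ nodes | any | $\mathrm{poly}(n,\tau)$ | circuit |

**Other related work.** Chain-of-thought supervision also makes hard classes learnable (Malach, 2024; Joshi et al., 2025). There the learner sees the intermediate values explicitly and in order.

Our first step compresses a layer through the spectrum of its covariance while preserving all bounded read-outs, as in Suzuki et al. (2020), although we need no eigenvalue decay. The training loop is the boosting procedure of multicalibration (Hébert-Johnson et al., 2018) with low-degree tests (Gopalan et al., 2022). Deriving algorithms from sum-of-squares proofs of identifiability is a well-known method (Barak & Steurer, 2014), and Juba (2019) used such proofs to reason with constraints that are only implicit in data. The new point here is that calibration makes the true computation and its semidefinite relaxation nearly exchangeable. The relaxation then inherits, on average, polynomial inequalities that the algorithm never finds.

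## 2 Preliminaries: problem setting and notation

Inputs are drawn from an unknown distribution $\mathcal D$ on $\{0,1\}^d$. Fixed-point real inputs are included, since they are linear functions of their bits. The teacher has an output $f(x)\in\mathbb R$ and a representation $\phi(x)\in\mathbb R^m$, for example the vector of all its activations. The algorithm receives independent samples $(x,f(x),\phi(x))$.

It must return a Boolean circuit $\hat f$, whose output bits encode a rational number, such that $\|\hat f-f\|_{L_2}$ is small under $\mathcal D$. Such a circuit can be rewritten as a ReLU or threshold network of proportional size. If $f$ is $\{0,1\}$-valued, rounding $\hat f$ gives classification error at most $4\|\hat f-f\|_{L_2}^2$.

The hidden computation is described by its *trace* $G=(g_1,\dots,g_s)$. Here $g_i(x)=x_i$ for $i\le d$, the functions $g_{d+1},\dots,g_{s-1}$ are the intermediate values, and $g_s$ is the output. A *run* is a vector $G(x)$ with $x$ in the support of $\mathcal D$. The trace is unknown to the algorithm. We make the following assumptions throughout, with $\tau\ge1$.

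**Assumption 1 (Boundedness).** On the support of $\mathcal D$, $\|\phi(x)\|\le1$, $|f(x)|\le1$ and $|g_j(x)|\le\tau$ for all $j$.

**Assumption 2 (Linear representation).** We have $\|f-g_s\|_{L_2}\le\zeta$. For each $d<j<s$ there is $w_j\in\mathbb R^m$ with $\|w_j\|\le\tau$ and $\|g_j-\langle w_j,\phi\rangle\|_{L_2}\le\zeta$.

After normalizing $\phi$, the hypothesis of Boix-Adserà (2024) is the case $\zeta=0$, imposed on every input.

We next define proofs about two runs. Let $y,y'\in\mathbb R^s$ be formal variables, and put
$$\Delta_j=y_j-y_j',\qquad I=\sum_{i\le d}\Delta_i^2 .$$
For a polynomial $p=p(y)$ we write $p'=p(y')$. The sum of the absolute values of the coefficients of a polynomial $F$ is $\|F\|_1$.

We write $F\preceq H$ if $H-F$ is a sum of terms of the forms
$$\omega(y)\,\sigma(y,y'),\qquad b(y)\,R(y,y'),\qquad \omega(y')\,\sigma(y,y'),\qquad b(y')\,R(y,y').\tag{1}$$
All factors are polynomials: $\sigma$ is a sum of squares, $R$ is arbitrary, $\omega$ is nonnegative on all runs, and $b$ vanishes on all runs. If only $b$-terms occur, we write $F\equiv H$. The *degree* of the proof is the largest degree of a term. Its *cost* is $\|Q\|_1$, where $Q$ is the sum of the terms of the last two forms.

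Proofs can be added, and cost is subadditive. An inequality can be multiplied by a sum of squares, and an equivalence by any polynomial. The cost then grows by at most the $\ell_1$-norm of the multiplier. A plain sum of squares has cost zero.

**Definition 1.** For an integer $r\ge1$ and $\Gamma\ge1$, an *$(r,\Gamma)$-certificate* for $G$ is a proof of
$$\Delta_s^{2k}\preceq\Gamma I$$
for some integer $1\le k\le r$, with degree at most $2r$ and cost at most $\Gamma$.

## 3 Distillation of linearly represented computations

The following theorem reduces distillation to the existence of a certificate.

**Theorem 1.** Let $\epsilon,\delta\in(0,1/2)$ and
$$\kappa=\frac1{32r\Gamma}\Big(\frac{\epsilon}{2\tau^2}\Big)^{2r}.$$
There is an algorithm which, given $(\tau,r,\Gamma,\epsilon,\delta)$, uses $(d/\kappa)^{O(r)}\log(1/\delta)$ samples, runs in time $\mathrm{poly}(m)(d/\kappa)^{O(r)}\log(1/\delta)$, and returns a Boolean circuit $\hat f$ of size $(d/\kappa)^{O(r)}$. If Assumptions 1 and 2 hold with $\zeta\le\kappa$ for some trace with an $(r,\Gamma)$-certificate, then
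$$\|\hat f-f\|_{L_2}\le\epsilon$$
with probability at least $1-\delta$.

The proof is in Appendix A. Training time is counted in real arithmetic and includes one eigendecomposition. The student itself has no real parameters.

The width $m$ affects only the training time. For constant $r$, the sample size and the student's size are polynomial in $d,\tau,\Gamma$ and $1/\epsilon$. The tolerated error $\zeta$ is inverse polynomial and does not shrink with $m$.

**Example 1.** A branching program is a directed acyclic graph with one source and two sinks, in which each non-sink node reads an input bit and follows one of two edges. Let the trace record which nodes are visited. A program with $s$ nodes has an $(O(1),\mathrm{poly}(s))$-certificate (Appendix B.1), and so is distilled in polynomial time. This covers finite automata and decision trees of any depth.

We now turn to hidden computations that are themselves neural networks.

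### 3.1 Threshold networks

Suppose that each $g_j$ with $j>d$ is $\{0,1\}$-valued and that, on all runs,
$$(2y_j-1)\,\ell_j(y)\ge\tfrac12,\qquad \ell_j(y)=a_{j0}+\sum_{1\le i<j}a_{ji}y_i,$$
where $\|\ell_j\|_1\le A$ and $A\ge1$. Thus $g_j$ is a threshold gate with margin $1/2$. Integer weights and a half-integer bias always give this margin. Define $\pi_i=1$ for inputs and $\pi_j=1+\sum_{1\le i<j}|a_{ji}|\pi_i$ for gates. We call $\pi=\pi_s$ the path norm.

**Theorem 2.** Such a network has a $(2,O(A\pi^2))$-certificate. It is therefore distilled into a circuit of size $\mathrm{poly}(d,A,\pi,\tau,1/\epsilon)$, in time polynomial in these quantities and $m$.

See Appendix B.2 for the proof. At depth $L$ we have $\pi\le(A+1)^L$, so all constant-depth threshold circuits with polynomial integer weights are covered. For a formula of AND, OR and majority gates with negations, $\pi$ is the number of nodes. The bound is then polynomial at every depth and fan-in.

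### 3.2 ReLU networks

Real-valued neurons have no margin. Give the inputs depth zero, and suppose that every other coordinate of the trace equals one of
$$\ell,\qquad\max\{\ell,0\},\qquad\ell_1\ell_2.$$
Here $\ell,\ell_1,\ell_2$ are affine functions of coordinates of smaller depth, each with $\ell_1$-norm at most $A$, where $A\ge1$. This allows skip connections and multiplicative gating.

**Theorem 3.** Such a network of depth $L$ has an $(L+2,(2A\tau)^{O(L^2)})$-certificate. It is therefore distilled into a circuit of size
$$d^{O(L)}(2A\tau/\epsilon)^{O(L^3)},$$
in time polynomial in this quantity and $m$.

See Appendix B.3 for the proof. For polynomial $A$ and $\tau$, the bound is polynomial at constant depth and quasi-polynomial at polylogarithmic depth. The number of hidden neurons does not appear in it.

The usual proof that the ReLU is Lipschitz multiplies a constraint on one run by a constraint on the other, which (1) does not allow. We avoid this product by raising the exponent of $\Delta_j$ by two at each layer.

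### 3.3 Circuits of arbitrary depth

For a general circuit, the path norm can be exponential in the depth. Redundancy in the trace removes this dependence.

**Theorem 4.** Let $C$ be a Boolean circuit of fan-in two with $n$ nodes, including the inputs. There is a $\{0,1\}$-valued trace with output $C$, computable by a circuit of size $\mathrm{poly}(n)$, which has an $(O(1),\mathrm{poly}(n))$-certificate. Every teacher that linearly represents this trace is distilled into a circuit of size $\mathrm{poly}(n,\tau,1/\epsilon)$ in polynomial time.

See Appendix B.4 for the proof. Thus every efficiently computable function has an implementation to which Theorem 1 applies. The trace stores an error-correcting encoding of the gates computed so far. Kalai et al. (2014) used encoded layers to prevent a similar growth of errors in no-signaling proofs, with polylogarithmic locality. We need constant degree, which we obtain from expander codes and expander walks.

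### 3.4 Dependence on the norm bound

Our students are larger than the hidden computation by a power of $\tau$. Some such power is necessary.

**Proposition 1.** Assume that there are pseudorandom functions computable by polynomial-size formulas. Fix $c>0$ and $\gamma\in(0,1)$. No polynomial-time algorithm can, for every teacher that exactly represents a formula of size $s$, return with probability $2/3$ a circuit of size at most $(sd)^c\tau^{2-\gamma}$ with classification error at most $1/4$. This holds for the uniform distribution, even if the algorithm is given the teacher's weights.

The assumption follows from the decisional Diffie–Hellman assumption (Naor & Reingold, 2004). The proof, in Appendix B.5, is the argument of Razborov & Rudich (1997). In particular, the hidden formula itself cannot be recovered in general.

## 4 Conclusion

We showed that the linear representation hypothesis makes distillation tractable for neural networks, formulas and branching programs. A single algorithm handles all of them, for every input distribution, and returns a student whose size is independent of the teacher's width.

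The student is a general circuit and does not exhibit the hidden neurons. The polynomial exponents are large. We also do not know whether a polynomial bound holds for arbitrarily deep circuits when the teacher represents only their original gates.

## 5 Proof outline of Theorem 1

Since $\|\phi\|\le1$, projecting $\phi$ onto $O(\kappa^{-2})$ principal components changes each bounded read-out only slightly. Let $z(x)$ consist of $x$, $f(x)$ and these components, and let $Z(x)$ list the monomials in $z(x)$ of degree at most $2r$.

We train a circuit $\mu(x)$ that predicts $Z(x)$ and always has a positive semidefinite moment matrix. Whenever the residual correlates with an input bit or a coordinate of $\mu$, we take a gradient step and project. The squared error decreases each time, so the process stops after polynomially many steps. At that point
$$\mathrm E[Z\mu^\top]\approx\mathrm E[\mu\mu^\top].$$

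Now evaluate polynomials in $(y,y')$ by substituting the true run for $y$ and the predicted moments for $y'$. The first two forms in (1) have nonnegative value, because the true run satisfies its constraints. The right-hand side of the last display is symmetric, so exchanging $y$ and $y'$ hardly changes any value. Hence the last two forms in (1) have nearly nonnegative value as well. The inputs are predicted correctly, and the certificate then shows that the output is too.

# Appendix

## A Proof of Theorem 1

**Step 1: compression.** Let $K=\min\{m,\lceil2/\kappa^2\rceil\}$ and $\Sigma=\mathrm E[\phi\phi^\top]$. Let $\widehat\Sigma$ be the empirical version of $\Sigma$ on $n_0$ samples. The random variable $\|\widehat\Sigma-\Sigma\|_{\mathrm F}$ has mean at most $n_0^{-1/2}$, and replacing one sample changes it by at most $2/n_0$. By McDiarmid's inequality, $n_0=O(\kappa^{-4}\log(1/\delta))$ makes it at most $\kappa^2/2$ with probability $1-\delta/2$. We work on this event.

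Let the columns of $U\in\mathbb R^{m\times K}$ be the top orthonormal eigenvectors of $\widehat\Sigma$. Since $\mathrm{Tr}\,\widehat\Sigma\le1$, any remaining eigenvalue is at most $\kappa^2/2$. Hence
$$\|\langle w,\phi-UU^\top\phi\rangle\|_{L_2}\le\kappa\|w\|\qquad\text{for all }w.$$
Define
$$z(x)=(x,\ f(x),\ U^\top\phi(x))\in[-1,1]^{d+1+K}.$$

For the analysis, let $W$ be the matrix for which $\bar G=Wz$ has coordinates $\bar g_i=x_i$ for $i\le d$, $\bar g_s=f$, and $\bar g_j=\langle U^\top w_j,U^\top\phi\rangle$ otherwise. Each row of $W$ has $\ell_1$-norm at most $\tau\sqrt K$, and
$$|\bar g_j|\le\tau,\qquad\|g_j-\bar g_j\|_{L_2}\le\zeta+\tau\kappa\le2\tau\kappa.\tag{2}$$

**Step 2: training.** Let $Z(x)=(z(x)^\beta)_{|\beta|\le2r}\in\mathbb R^N$, where $N\le(d+K+2)^{2r}$. It lies in the convex set
$$\mathcal S=\big\{\mu\in[-1,1]^N:\ \mu_0=1,\ (\mu_{\beta+\gamma})_{|\beta|,|\gamma|\le r}\text{ is positive semidefinite}\big\}.$$
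Let $\alpha$ be the largest power of two not exceeding $\kappa/(dK^{2r})$. Start from the constant function $\mu(x)=(1,0,\dots,0)$. The *tests* are the functions $x_i$ and the coordinates $\mu_\gamma(x)$ of the current predictor. Repeat the following steps.

1. On fresh samples, estimate $\mathrm E[(Z_\beta-\mu_\beta)\psi]$ to within $\alpha/4$, for every $\beta$ and every test $\psi$.
2. If every estimate has absolute value at most $3\alpha/4$, stop.
3. Otherwise choose a violating pair $(\beta,\psi)$. Obtain $\nu(x)$ from $\mu(x)$ by adding $\pm\alpha\psi(x)/2$ to coordinate $\beta$, with the sign of the estimate.
4. Replace $\mu(x)$ by the point of $\mathcal S$ that Lemma 1 computes from $\nu(x)$ at accuracy $\alpha^2/(32\sqrt N)$.

Suppose that all estimates are accurate. The potential $\mathrm E\|Z-\mu\|^2$ is initially at most $N$. In step 3 the true correlation has the estimated sign and absolute value at least $\alpha/2$. Since $|\psi|\le1$,
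$$\mathrm E\|Z-\nu\|^2\le\mathrm E\|Z-\mu\|^2-\alpha^2/2+\alpha^2/4 .$$
Exact projection onto $\mathcal S$ does not increase the distance to $Z(x)$. As $\mathcal S$ has diameter at most $2\sqrt N$, the inexact projection adds at most $\alpha^2/8$ to the squared distance. Each update therefore lowers the potential by at least $\alpha^2/8$.

It follows that there are at most $8N/\alpha^2$ updates, and we cut off the loop at this number in any case. By Hoeffding's inequality and a union bound, $O(\alpha^{-2}\log(N/(\alpha\delta)))$ samples per round make all estimates accurate with probability $1-\delta/2$. The final predictor then satisfies
$$|\mathrm E[(Z_\beta-\mu_\beta)\psi]|\le\alpha\qquad\text{for every }\beta\text{ and every test }\psi.\tag{3}$$

The student $\hat f$ is the coordinate of $\mu$ that predicts $f$. To evaluate it, one replays the updates, which use neither $f$ nor $\phi$. By Lemma 1, each update is a Boolean circuit of size $\mathrm{poly}(N,\log(1/\alpha))$. This gives the stated size, sample and time bounds.

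**Step 3: approximate symmetry.** Let $\widetilde{\mathrm E}_x$ be the linear functional on polynomials of degree at most $2r$ in a formal vector $z'$ defined by $\widetilde{\mathrm E}_x[z'^\beta]=\mu_\beta(x)$. It maps $1$ to $1$ and is nonnegative on sums of squares. For $F(y,y')$ of degree at most $2r$, set
$$\mathcal L[F]=\mathrm E\,\widetilde{\mathrm E}_x\big[F(G(x),Wz')\big].$$
Then $\mathcal L$ is nonnegative on terms of the first two forms in (1).

For a monomial $p(y)$ of degree at most $2r$, write $\tilde p(x)=\widetilde{\mathrm E}_x[p(Wz')]$. The polynomial $p(Wz')$ has $\ell_1$-norm at most $(\tau\sqrt K)^{2r}$. For any two such monomials $p,q$, (3) therefore gives
$$|\mathrm E[(p(\bar G)-\tilde p)\tilde q]|\le(\tau\sqrt K)^{4r}\alpha\le\tau^{4r}\kappa\le1.\tag{4}$$
Taking $p=q$ yields $\|\tilde q\|_{L_2}^2\le\tau^{2r}\|\tilde q\|_{L_2}+1$, so $\|\tilde q\|_{L_2}\le2\tau^{2r}$. Replacing one factor at a time and using (2), we also have
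$$\|p(G)-p(\bar G)\|_{L_2}\le4r\tau^{2r}\kappa .$$
Together with (4) and the Cauchy–Schwarz inequality, this gives
$$\big|\mathrm E[p(G)\tilde q]-\mathrm E[\tilde p\tilde q]\big|\le\eta:=9r\tau^{4r}\kappa .$$
The second expectation is symmetric in $p$ and $q$. Summing over monomials, every $F$ of degree at most $2r$ satisfies
$$\big|\mathcal L[F(y,y')]-\mathcal L[F(y',y)]\big|\le2\eta\|F\|_1.\tag{5}$$

**Step 4: applying the certificate.** Write $\Gamma I-\Delta_s^{2k}=P+Q$, where $P$ collects the first two forms in (1) and $Q$ the last two. Both $\mathcal L[P]$ and $\mathcal L[Q(y',y)]$ are nonnegative. By (5), $\mathcal L[Q]\ge-2\eta\Gamma$.

For $i\le d$, applying (3) with the tests $x_i$ and $\mu_0=1$ gives
$$\mathcal L[\Delta_i^2]=2\,\mathrm E\big[x_i(x_i-\widetilde{\mathrm E}_x[z_i'])\big]+\mathrm E\big[\widetilde{\mathrm E}_x[z_i'^2]-x_i^2\big]\le3\alpha .$$
By Lemma 2(ii) and the choice of $\kappa$,
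$$\mathrm E(g_s-\hat f)^{2k}\le\mathcal L[\Delta_s^{2k}]\le3d\Gamma\alpha+2\eta\Gamma\le21r\Gamma\tau^{4r}\kappa\le(\epsilon/2)^{2k}.$$
Hence $\|g_s-\hat f\|_{L_2}\le\epsilon/2$. Since $\|f-g_s\|_{L_2}\le\kappa\le\epsilon/2$, the theorem follows. ∎

## B Derivation of the results for specific computations

In Theorems 2–4, the distillation statements follow from Theorem 1 whenever $\zeta\le\kappa$. It remains to construct the certificates. We use freely that nonnegative quadratic forms, and nonnegative homogeneous polynomials in two variables, are sums of squares.

### B.1 Branching programs (Proof of Example 1)

Let $y_v$ be the visit indicator of node $v$. For the source we use the polynomial $1$, and for the rejecting sink we use $1-y_{\rm acc}$. For an edge $e$ leaving a node $v$ that reads bit $i$, let $\chi_e$ be $y_vy_i$ or $y_v(1-y_i)$, according to the label of $e$.

For such a node $v$, Lemma 3 gives
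$$y_vy_v'\preceq\sum_{e\text{ leaving }v}\chi_e\chi_e'+\Delta_i^2 .$$
For a node $v$ other than the source, $y_v-\sum_{e\text{ entering }v}\chi_e$ vanishes on runs. Lemma 3 also gives $0\preceq\chi_e\chi'_{\bar e}$ for any edges $e,\bar e$. Thus
$$\sum_{e\text{ entering }v}\chi_e\chi_e'\preceq y_vy_v' .$$
Add all these inequalities. The edge terms and the internal node terms cancel, leaving
$$1\preceq y_{\rm acc}y_{\rm acc}'+(1-y_{\rm acc})(1-y_{\rm acc}')+sI\equiv1-\Delta_{\rm acc}^2+sI .$$
The degree is constant and the cost is polynomial in $s$. ∎

### B.2 Threshold networks (Proof of Theorem 2)

Fix a gate $j$ and abbreviate $\ell=\ell_j$, $\Delta=\Delta_j$ and $E=\ell-\ell'$. On runs, $b=y_j^2-y_j$ vanishes and $\omega=(2y_j-1)\ell-\frac12$ is nonnegative. The identity
$$(2y_j-1)\Delta^2-\Delta=(2y_j-1)(b'-b)+4b\Delta$$
gives $\omega\Delta^2\equiv\ell\Delta-\Delta^2/2$. Symmetrically, $\omega'\Delta^2\equiv-\ell'\Delta-\Delta^2/2$. Therefore
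$$E^2-\Delta^2\equiv2\omega\Delta^2+2\omega'\Delta^2+(E-\Delta)^2 .$$
So $\Delta_j^2\preceq E^2$, with degree four and cost at most some $c_0=O(A)$.

We prove by induction that $\Delta_j^2\preceq\pi_j^2I$ with cost at most $\pi_j^2c_0$. This is clear for inputs. For a gate, the Cauchy–Schwarz inequality has cost zero and gives
$$E^2\preceq(\pi_j-1)\sum_{1\le i<j}\frac{|a_{ji}|}{\pi_i}\Delta_i^2\preceq(\pi_j-1)^2I .$$
The second step uses the induction hypothesis and costs at most $(\pi_j-1)^2c_0$. Adding the cost of the gate gives at most $\pi_j^2c_0$, unless $\pi_j<1$, which cannot occur. ∎

### B.3 ReLU networks (Proof of Theorem 3)

Let $B=A\tau$. Each affine function in the network has absolute value at most $B$ on runs. Fix $1\le k\le L$ and a coordinate $j$. We bound $\Delta_j^{2k+2}$ for each type of neuron.

**Affine neurons.** Put $E=\ell-\ell'$ and $T=\ell+\ell'$. Since
$$4B^2-E^2=2(B^2-\ell^2)+2(B^2-\ell'^2)+T^2,$$
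we have
$$E^{2k+2}\preceq4B^2E^{2k}.\tag{6}$$
For an affine neuron $\Delta_j\equiv E$, so the same bound holds for $\Delta_j^{2k+2}$.

**ReLU neurons.** Let $a=2y_j-\ell$, which equals $|\ell|$ on runs. Put $D=a-a'$ and $S=a+a'$. The polynomial $b=a^2-\ell^2$ vanishes on runs, and $b-b'=SD-TE$. Hence
$$S(E^2-D^2)=\frac{S+T}2(D-E)^2+\frac{S-T}2(D+E)^2-2D(b-b').$$
Here $(S+T)/2=y_j+y_j'$ and $(S-T)/2=(y_j-\ell)+(y_j'-\ell')$. Both $y_j$ and $y_j-\ell$ are nonnegative on runs, so $SD^2\preceq SE^2$. Multiplying by $\sum_{i=0}^{k-1}D^{2i}E^{2(k-1-i)}$ gives
$$SD^{2k}\preceq SE^{2k}.$$
We remove the factor $S$ using
$$2BS-D^2=2a(B-a)+2a'(B-a')+S^2,\qquad2B-S=(B-a)+(B-a').$$
These identities yield
$$D^{2k+2}\preceq2BS\,D^{2k}\preceq2BS\,E^{2k}\preceq4B^2E^{2k}.$$
Since $\Delta_j=(D+E)/2$, Lemma 2(i) and (6) give $\Delta_j^{2k+2}\preceq4B^2E^{2k}$.

**Product neurons.** Put $E_i=\ell_i-\ell_i'$. Then $\Delta_j\equiv\ell_1E_2+\ell_2'E_1$, so
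$$\Delta_j^2\preceq2\ell_1^2E_2^2+2\ell_2'^2E_1^2\preceq H:=2B^2(E_1^2+E_2^2).$$
Multiplying by $\sum_{i=0}^k\Delta_j^{2i}H^{k-i}$ and then using (6), we obtain
$$\Delta_j^{2k+2}\preceq H^{k+1}\preceq(2B)^{2k+2}\,\frac{E_1^{2k+2}+E_2^{2k+2}}2\preceq(2B)^{2k+4}\,\frac{E_1^{2k}+E_2^{2k}}2 .$$

Each of these proofs has degree at most $2k+4$. The terms that carry cost are sums of $O(k)$ products, each with $O(k)$ factors of $\ell_1$-norm $O(B^2)$. The cost is therefore $(2B)^{O(k)}$.

**Induction on depth.** We claim that every coordinate of depth at most $k$ satisfies $\Delta_j^{2k+2}\preceq\Gamma_kI$ with cost at most $\Gamma_k$, where $\Gamma_0=1$ and $\Gamma_k=(2B)^{O(k)}\Gamma_{k-1}$. The case $k=0$ is immediate.

For $k\ge1$, regard a coordinate of depth less than $k$ as the affine neuron $\ell=y_j$. Every difference $E$ that occurs above is then of the form $\sum_ic_i\Delta_i$, over coordinates of depth at most $k-1$, with $\sum_i|c_i|\le A$. By Lemma 2(i) and the induction hypothesis,
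$$E^{2k}\preceq A^{2k}\sum_i\frac{|c_i|}A\Delta_i^{2k}\preceq A^{2k}\Gamma_{k-1}I,$$
with cost at most $A^{2k}\Gamma_{k-1}$. The three bounds above now prove the claim. Finally, $\Gamma_L=(2B)^{O(L^2)}$. ∎

### B.4 Encoded circuits (Proof of Theorem 4)

**The trace.** By the Gilbert–Varshamov bound, there is a constant $\theta\in(0,1/2]$ such that, for every large $D$, some binary linear code of length $D$ has rate at least $3/4$ and relative distance at least $\sqrt{2\theta}$. Fix a large even $D$ and such an inner code. For $D$ large enough, on every sufficiently large number of vertices there is a $D$-regular graph whose normalized nontrivial eigenvalues have absolute value at most $\theta$ (Alon, 2021).

Take such a graph with $M$ edges, where $2n\le M=O(n)$. Its Tanner code consists of the edge labelings whose restriction to each vertex lies in the inner code (Sipser & Spielman, 1996). This code has dimension at least $M/2\ge n$. Choose a linear encoder of $n$-bit messages that places message bit $i$ at a position $e_i$.

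Let $h_1,\dots,h_n$ be the nodes of $C$ in topological order, with the inputs first and the output last. For $0\le t\le n$, let $c^t$ be the encoding of $(h_1,\dots,h_t,0,\dots,0)$.

Take a second such graph whose vertices are the $M$ positions, and let $T$ be its normalized adjacency matrix. Choose $J=O(\log n)$ with $(1-\theta^2)^J\le1/(2Mn)$. For each $t$, each walk $p$ with at most $J$ vertices in this graph, and each bit string $u$ of the same length, the trace contains the indicator $y^t_{p,u}$ that $c^t$ reads $u$ along $p$. It also contains the inputs and the output.

The trace is computable in size $\mathrm{poly}(n)$. For fixed $t$ and $p$, the indicators form a register in the sense of Lemma 3. Let $c^t_e$ also denote the coordinate $y^t_{(e),1}$. Suppressing $t$, define
$$\xi_e=(c_e-c_e')^2,\qquad\rho=\frac1M\sum_e\xi_e,\qquad\mathrm{eq}_p=\sum_uy_{p,u}y_{p,u}' .$$
Thus $\rho$ is a sum of squares that measures the relative distance between the two codewords, and $\mathrm{eq}_p$ indicates agreement along $p$.

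**Distance of the code.** We first write the standard distance argument as a proof in our system; see also Jeronimo et al. (2023). For a vertex $a$ of the first graph, let $q_a$ be the average of $\xi_e$ over its edges. For each edge $e=ab$, Lemma 3 gives $2\theta\xi_e\preceq q_aq_b$ and $q_a^2\preceq q_a$. The average of $q_a$ is $\rho$, so the eigenvalue bound gives
$$2\theta\rho\preceq\operatorname*{avg}_{ab}q_aq_b\preceq\rho^2+\theta\operatorname*{avg}_aq_a^2\preceq\rho^2+\theta\rho .$$
Hence
$$\theta\rho\preceq\rho^2.\tag{7}$$

**Amplification.** We next do the same for the expander walk bound of Ajtai et al. (1987). Let $v_j(e)$ be the average of $\mathrm{eq}_p$ over walks with $j$ vertices that end at $e$, and let $v_0(e)=1$. Write $\bar v_j$ for the average of $v_j(e)$ over $e$, and $\|v_j\|^2$ for the average of its square. By Lemma 3,
$$v_{j+1}(e)\equiv(1-\xi_e)(Tv_j)(e),\qquad(1-\xi_e)^2\equiv1-\xi_e\preceq1 .$$
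Split $Tv_j$ into $\bar v_j$ and $Tv_j-\bar v_j$. Young's inequality and the eigenvalue bound give
$$\|v_{j+1}\|^2\preceq(1+\theta)(1-\rho)\bar v_j^2+(1+1/\theta)\theta^2\big(\|v_j\|^2-\bar v_j^2\big).$$
Multiply by $\rho$. By (7), $\rho(1-\rho)\preceq(1-\theta)\rho$. Also $\theta+\theta^2\le1-\theta^2$, and $\|v_j\|^2-\bar v_j^2$ is a sum of squares. Consequently
$$\rho\|v_{j+1}\|^2\preceq(1-\theta^2)\rho\|v_j\|^2 .$$

Put $\Phi=\|v_J\|^2$. This is the average of $\mathrm{eq}_p\mathrm{eq}_{\bar p}$ over pairs of walks with a common uniformly chosen endpoint $e$. Lemma 3 gives $\xi_e\preceq1-\mathrm{eq}_p\mathrm{eq}_{\bar p}$. We have thus shown
$$\rho\,\Phi\preceq\frac{\rho}{2Mn},\qquad\rho\preceq1-\Phi.\tag{8}$$

**Induction over the nodes.** Restore the index $t$. Since $c^0=0$, we have $\Phi_0\equiv1$. If two runs agree on $h_t$, the difference of their codewords is the same at times $t-1$ and $t$. We apply Lemma 3 to each pair of walks and average. For an input node, this gives
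$$\Phi_{t-1}-\Phi_t\preceq\Delta_t^2 .$$
For a gate with parents $i$ and $j$, it gives the first inequality in
$$\Phi_{t-1}-\Phi_t\preceq\Phi_{t-1}\big(\xi^{t-1}_{e_i}+\xi^{t-1}_{e_j}\big)\preceq2M\rho_{t-1}\Phi_{t-1}\preceq\frac{1-\Phi_{t-1}}n,$$
and the last one follows from (8). Therefore $1-\Phi_d\preceq I$ and $1-\Phi_n\preceq(1+1/n)^nI\preceq3I$. The output satisfies
$$\Delta_s^2\equiv\xi^n_{e_n}\preceq M\rho_n\preceq M(1-\Phi_n)\preceq3MI .$$

Every step has constant degree. We used Lemma 3 polynomially many times, with multipliers of polynomial $\ell_1$-norm. The two recursions multiply costs by at most $1$ and $3$ in total. Hence the cost is polynomial in $n$. ∎

### B.5 Lower bound (Proof of Proposition 1)

Take a pseudorandom function with key length $n$ and formula size $s=n^{O(1)}$. Fix all but $d=\lceil C\log_2n\rceil$ of its input bits, where $C$ is a large constant, and let $m=2^d$.

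Query its whole truth table. Build the teacher with one hidden unit $\phi_a(x)=\mathbf 1[x=a]$ for each $a\in\{0,1\}^d$, using the truth table as output weights. Every Boolean function, and hence every gate of the formula, is exactly represented with $\tau=\sqrt m$. For large $C$, the supposed algorithm returns a circuit of size at most $m^{1-\gamma/4}$ that agrees with three quarters of the table. This can be checked in time $\mathrm{poly}(n)$.

There are $2^{o(m)}$ circuits of that size. By Hoeffding's inequality, each agrees with three quarters of a uniformly random table with probability at most $e^{-m/8}$. The check therefore distinguishes the pseudorandom function from a random one, a contradiction. ∎

## C Auxiliary lemmas

**Lemma 1 (Projection).** Given a rational $\nu\in[-2,2]^N$ and an accuracy $\iota\in(0,1)$, one can compute in polynomial time a point of $\mathcal S$ within distance $\iota$ of the Euclidean projection of $\nu$ onto $\mathcal S$. Its coordinates are dyadic rationals with $\mathrm{poly}(N,\log(1/\iota))$ bits.

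*Proof.* Work in the affine space $\mu_0=1$. Let $\mu^\circ$ be the moment vector of the uniform distribution on $[-1,1]^{d+1+K}$. Its nonconstant coordinates lie in $[0,1/3]$. Its moment matrix is positive definite with rational entries of $O(r)$ bits. Hence $\mathcal S$ contains a ball of radius $\varrho=2^{-\mathrm{poly}(N)}$ around $\mu^\circ$. Membership of a rational point in $\mathcal S$ is decidable in polynomial time.

A convex function can be minimized over a convex body with a membership oracle and known inner and outer balls, in time polynomial in the input size and the logarithm of the inverse accuracy (Grötschel et al., 1988, Theorem 4.3.13). Choose a dyadic $t\in[\iota/(16\sqrt N),\iota/(8\sqrt N)]$. Since $\|\cdot-\nu\|^2$ is strongly convex, we obtain a point $\mu^1$ within $t\varrho/2$ of the projection $\mu^*$.

Round $(1-t)\mu^1+t\mu^\circ$ with error at most $t\varrho/2$. The result lies in the ball of radius $t\varrho$ around $(1-t)\mu^*+t\mu^\circ$, which is contained in $\mathcal S$. Its distance from $\mu^*$ is at most $t\varrho+2t\sqrt N\le\iota$. ∎

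**Lemma 2 (Jensen's inequality).**

(i) If $\lambda_i\ge0$ and $\sum_i\lambda_i\le1$, then $\sum_i\lambda_it_i^{2k}-(\sum_i\lambda_it_i)^{2k}$ is a sum of squares.

(ii) For $k\le r$ and every affine function $t$ of $z'$, $(\widetilde{\mathrm E}_x[t])^{2k}\le\widetilde{\mathrm E}_x[t^{2k}]$.

*Proof.* The polynomial $t^{2k}-u^{2k}-2ku^{2k-1}(t-u)$ is nonnegative and homogeneous in two variables, so it is a sum of squares. For (i), add a term $t_0=0$ so that the weights sum to one, set $u=\sum_i\lambda_it_i$, and average over $t=t_i$. For (ii), set $u=\widetilde{\mathrm E}_x[t]$ and apply $\widetilde{\mathrm E}_x$. ∎

A *register* is a set of $\{0,1\}$-valued trace coordinates, at most one of which equals $1$ on each run. In particular, a single Boolean coordinate is a register.

**Lemma 3 (Local inequalities).** Let $F(y,y')$ have constant degree and involve only a constant number of registers, each of size at most $n$. If $F\ge0$ on every pair of runs, then $0\preceq F$, with constant degree and cost at most $\mathrm{poly}(n)\|F\|_1$. If $F=0$ on every pair of runs, then $F\equiv0$ with the same bounds.

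*Proof.* Let $a$ range over the joint values that the registers take on runs. There are $\mathrm{poly}(n)$ of them. The indicator $\chi_a(y)$ of the value $a$ is a product of a constant number of affine functions, each of $\ell_1$-norm at most $n+1$.

For a monomial $p$ in these coordinates, put $p^\circ=\sum_ap(a)\chi_a$. Then $p-p^\circ$ vanishes on runs, and
$$p(y)q(y')-p^\circ(y)q^\circ(y')=(p-p^\circ)(y)\,q(y')+p^\circ(y)\,(q-q^\circ)(y').$$
Sum over the monomials of $F$, and use that $\chi_{\bar a}^2-\chi_{\bar a}$ vanishes on runs. This gives
$$F\equiv\sum_{a,\bar a}F(a,\bar a)\,\chi_a(y)\,\chi_{\bar a}(y')^2,$$
with the stated degree and cost, because $|F(a,\bar a)|\le\|F\|_1$. If $F\ge0$ on pairs of runs, every term has the first form in (1). If $F=0$ on pairs of runs, every term is zero. ∎
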